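# Monotone Humans and Convex Conformal Sets: Minimax Regret for Intervals, Boxes and Balls

Claude

*Autonomous unpublished manuscript*

## Abstract

Bandit methods for conformal decision support assume that a smaller prediction set never lowers the human's reward, provided it still covers the outcome. We ask what this assumption means when outcomes are vectors, sets are convex, and reward decreases with Euclidean error. It turns out to almost determine the human: up to a small slack, her decision is the one she makes on the widest set, pushed inward by the shrinking boundary. We use this to find the minimax simple and cumulative regret of personalizing the significance level, up to constants, for every horizon $T$ and every number of levels $K$. The answer depends on the shape of the sets. Without contexts, the cumulative regret for intervals is $\Theta(\sqrt T)$ for every $K$. For boxes and balls it rises with $K$, peaks at $T^{3/5}$ and $T^{5/8}$ respectively, and falls back to $\sqrt T$. Thus a logarithmic dependence on $K$ is unnecessary for intervals and unattainable for boxes and balls.

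## 1. Introduction

In conformal decision support, a system displays a set of plausible outcomes and a human picks one of its elements. The significance level $\alpha$ sets the size of the display, and the best level may vary with the person and the task. Wu & Li (2026) learn it with a contextual bandit. Their model goes beyond classification: the set may be a range of asset prices, and the reward may be graded. Their main behavioral assumption is monotonicity under coverage, which says that shrinking a set that still contains the outcome cannot lower the reward. They argue that this makes regret logarithmic in the number $K$ of candidate levels.

With graded rewards the assumption is demanding. The human does not know the outcome, so a revised decision must be at least as good for every outcome that remains in the set. This leads to our question:

*Which humans are monotone when the reward measures distance to the outcome, and how hard is it to learn the best level for them?*

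Suppose the boundary moves inward by $\delta\asymp 1/K$. A monotone human must stay put if her decision is still inside the set. Otherwise she must follow the boundary, with two kinds of freedom. She may overshoot inward by order $\delta$, which is cheap to learn because the system knows where the boundary is. She may also drift sideways, which can hide in the ordinary variation between decisions. The available drift per level is zero on a line, of order $\delta^2$ along a flat face, and of order $\delta^{3/2}$ along a curved boundary. These three scales determine the regret (Table 1).

*Table 1.* Minimax cumulative regret without contexts, up to constants.

| Sets | Regret | Worst $K$ | Worst regret |
|---|---|---|---|
| Intervals | $\sqrt T$ | any | $T^{1/2}$ |
| Boxes | $\sqrt T+\min\{\sqrt{KT},\,K^{-1/3}T^{2/3}\}$ | $T^{1/5}$ | $T^{3/5}$ |
| Balls; the class of rounded sets | $\sqrt T+\min\{\sqrt{KT},\,K^{-1/6}T^{2/3}\}$ | $T^{1/4}$ | $T^{5/8}$ |

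Our contributions are: (1) a quantitative description of monotone humans on nested convex sets; (2) an algorithm that uses one response per task to reconstruct the human's *decisions* at other levels; and (3) matching upper and lower bounds, without logarithmic gaps, for both regret notions and Hölder contexts of any dimension.

## 2. Related Work

### 2.1. Prediction Sets for Human Decisions

Straitouri et al. (2023) tune conformal sets for an expert who must choose from them. Straitouri & Gomez Rodriguez (2024) introduce counterfactual monotonicity and the bandit formulation, for finitely many labels and binary rewards. Wu & Li (2026), the closest work, add contexts, graded rewards and simple regret. These papers do not use the geometry of the outcome space. To our knowledge, minimax rates for monotone humans on convex sets were not previously known.

### 2.2. Nested Convex Sets

A move that gets no farther from any point of a set is called Fejér monotone (Bauschke & Combettes, 2011). Successive projection onto moving convex sets is the catching-up algorithm of Moreau (1977). Longinetti, Manselli & Venturi (2013) prove existence, uniqueness and stability for curves with the corresponding monotonicity along a continuous nested family. Our Lemma 4.3 is a discrete counterpart of that uniqueness, and we do not claim the underlying idea. What is new is the separation of overshoot from drift, and the resulting regret rates.

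### 2.3. Bandits with Side Observations

Playing the most informative surviving arm is standard under one-sided feedback (Zhao & Chen, 2019; Han et al., 2020). Our telescoping estimator follows multilevel Monte Carlo (Giles, 2008) and chaining with partial feedback (Cesa-Bianchi et al., 2017). Eldowa et al. (2026) telescope over a tree of arms using two observations per round. Here the geometry supplies each difference from one observation. The confidence schedule is in the spirit of Audibert & Bubeck (2009). The context bins and the testing argument follow Rigollet & Zeevi (2010) and Kleinberg (2004).

## 3. Problem Setting

Contexts lie in $[0,1]^d$, where $d=0$ means that there is no context. Outcomes and decisions lie in $\mathbb R^p$. A fixed calibration set and levels $\alpha_1<\dots<\alpha_K$, with $K\ge2$, give known nonempty compact convex sets
$$C_1(x)\supseteq\dots\supseteq C_K(x).$$
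Tasks $(x,u,y)$ are i.i.d. Here $u$ is the human's private state, which may be correlated with the outcome $y$. A round has three steps:

1. The system sees $x$ and chooses a level $k$.
2. The human decides $z_k=h(x,u,C_k(x))\in C_k(x)$.
3. The system sees $z_k$ and $y$, and earns $r_k=\phi(\|z_k-y\|)\,\mathbf 1\{y\in C_k(x)\}$.

The known function $\phi:[0,\infty)\to[0,1]$ is 1-Lipschitz, and it is strictly decreasing on $[0,\sup_x\operatorname{diam}C_1(x)]$. We write $\mu(k,x)=\mathbb E[r_k\mid x]$.

### 3.1. Set Geometries

We assume that consecutive sets are within Hausdorff distance
$$\delta:=\Lambda/K$$
of each other, for a constant $\Lambda\ge1$. We distinguish three geometries, each with a *drift exponent* $\nu$.

- **Intervals** ($p=1$), with $\nu=\infty$.
- **Boxes** ($p\ge2$, axis-parallel), with $\nu=2$. Here we take $\Lambda\ge\sqrt p$, so that the class contains the concentric cubes of Appendix C.
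- **Rounded sets** ($p\ge2$), with $\nu=3/2$. These have the form $C_k(x)=D_k(x)+\rho\mathbb B$, where $D_k(x)$ is compact and convex, $\mathbb B$ is the closed unit ball, and $\rho\in(0,1/2]$ is fixed. They include balls and ellipsoids whose radii of curvature are at least $\rho$.

### 3.2. Regret

Let $\mu^*(x)=\max_k\mu(k,x)$. The cumulative regret, and the simple regret of a final policy $\hat\pi$, are
$$R(T)=\sum_{t=1}^T\big[\mu^*(x_t)-\mu(k_t,x_t)\big],\qquad S(T)=\mathbb E_x\big[\mu^*(x)-\mu(\hat\pi(x),x)\big].$$
Any algorithm can output the rule it used in a uniformly random round. That choice gives
$$\mathbb E\,S(T)=\mathbb E\,R(T)/T.\tag{1}$$

## 4. Methodology

### 4.1. Structural Assumptions and What They Force

**Assumption 4.1** (Continuity). For known $\beta\in(0,1]$ and $L>0$, we have $|\mu(k,x)-\mu(k,x')|\le L\|x-x'\|^\beta$ for all $k,x,x'$.

**Assumption 4.2** (Monotonicity under coverage). For all $(x,u)$, all $j<k$ and all $y\in C_k(x)$, we have $\phi(\|z_k-y\|)\ge\phi(\|z_j-y\|)$.

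Assumption 4.2 is that of Wu & Li, with the human's internal randomness made explicit. One could instead impose it almost surely at the realized outcome. If the law of $y$ given $(x,u)$ charges every nonempty relatively open subset of each $C_k(x)$, the two versions agree for almost every $(x,u)$. The reason is that the violating outcomes form a relatively open set.

Throughout, $\lesssim$ and $\asymp$ hide constants depending on $\beta,L,d,\Lambda,\rho$. They depend on $p$ only for boxes.

Fix a context and drop it from the notation. Since the sets are nested, Assumption 4.2 is equivalent to
$$\|z_k-y\|\le\|z_{k-1}-y\|\qquad\text{for all }k\ge2\text{ and }y\in C_k.\tag{2}$$
We call a sequence $z_k\in C_k$ satisfying (2) a *monotone path*. Let $P_k$ denote projection onto $C_k$.

**Lemma 4.3** (Rigidity). *For arbitrary convex sets, every monotone path satisfies*
$$\|z_k-P_kP_{k-1}\cdots P_j z_j\|\le\delta\sqrt{k-j}\qquad(j\le k).$$

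So the response to the widest set determines all other responses to within $\Lambda/\sqrt K$, in any dimension.

### 4.2. Counterfactual Decisions

To get sharp rates we must remove the overshoot. We do so by projecting onto slightly shrunken sets, and we estimate the effect of the shrinking separately.

**Definition 4.4** (Predictors). Let $m=2^H\le K$. A system of predictors of length $m$ consists of known maps $F_\ell(j,k;z)\in\mathbb R^p$, which may depend on the context. They are defined for $0\le\ell\le H$, $0\le k-j<2^{H-\ell}$ and $z\in C_j$. Wherever the terms are defined, they satisfy the following for some $B\ge1$ and $\omega_\ell\ge0$, uniformly over contexts.

- **(F1)** $F_H(k,k;z)=z$.
- **(F2)** $\|F_\ell(j,k;z)-F_{\ell-1}(j,k;z)\|\le B\,2^{-3\ell/4}$, and $\|F_\ell(j,k+1;z)-F_\ell(j,k;z)\|\le B/K$.
- **(F3)** $\|F_\ell(j,k;z_j)-F_\ell(k,k;z_k)\|\le\omega_\ell$ on every monotone path.

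We take $\omega_H=0$, since $j=k$ at that depth. The *drift* of the system is $\omega(m)=2\sum_{\ell<H}\omega_\ell$. In particular $\omega(1)=0$.

**Proposition 4.5** (Drift). *For every power of two $m\le K$ there are explicit predictors with $B\lesssim1$ and*
$$\omega(m)\ \lesssim\ \begin{cases}0&\text{for intervals},\\ mK^{-2}&\text{for boxes},\\ mK^{-3/2}&\text{for rounded sets},\\ \sqrt m/K&\text{for arbitrary convex sets}.\end{cases}$$

Both results are proved in Appendix A.

### 4.3. Swept Counterfactual Elimination

The algorithm, SCE, takes an accuracy $\epsilon=2^{-s_0}$, where $s_0\ge1$ is an integer. It has three modules.

**Module 1: Form groups and blocks.** Divide the context space into $\lceil\epsilon^{-1/\beta}\rceil^d$ equal cubes, called groups. Each group runs its own copy of Modules 2 and 3 on the rounds that visit it. Let $m=2^H\le K$ be the largest power of two with $\omega(m)\le\epsilon$. Divide the levels into $M=\lceil K/m\rceil$ consecutive blocks of length $m$, truncating the last block and its pieces at $K$.

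**Module 2: Estimate within a block.** The input is a block $I$, a nonempty active set $A\subseteq I$ and a budget $n$. For each $\ell=0,\dots,H$, split $I$ into at most $2^\ell$ consecutive pieces of length $2^{H-\ell}$. For each piece $J$ that meets $A$, play the level $j=\min(A\cap J)$ exactly $\lfloor n2^{-9\ell/8}\rfloor$ times. From each such play, compute
$$W_\ell(j,k)=\Big[\phi\big(\|F_\ell(j,k;z_j)-y\|\big)-\phi\big(\|F_{\ell-1}(j,k;z_j)-y\|\big)\Big]\mathbf 1\{y\in C_k\}\tag{3}$$
for every $k\in J$ with $k\ge j$. The second term in the bracket is omitted when $\ell=0$. For $k\in A$, let $\hat\mu(k)$ be the sum over $\ell$ of the averages of (3), counting an empty average as zero.

This module plays only active levels. It uses at most $n/(1-2^{-1/8})\le13n$ rounds.

**Module 3: Select a block and eliminate.** For $s\ge1$ put
$$\Delta_s=\max\{2^{-s},\epsilon\},\qquad n_s=\big\lceil4^s\,2^{(s_0-s)_+/2}\big\rceil.$$
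Each block starts with active set $A_I=I$ and index $U_I=\infty$. Repeat:

1. Choose a block $I$ with the largest index. Suppose this is its $s$-th phase.
2. Run Module 2 on $(I,A_I,n_s)$, and let $\hat\mu_{\max}=\max_{k\in A_I}\hat\mu(k)$.
3. Set $U_I=\hat\mu_{\max}+2\Delta_s$. Remove from $A_I$ every $k$ with $\hat\mu(k)<\hat\mu_{\max}-4\Delta_s$.

## 5. Theoretical Guarantees

Put $\kappa=2+d/\beta$, so that $T^{-1/\kappa}=T^{-\beta/(2\beta+d)}$ is the usual two-armed rate. Define
$$\varepsilon_\nu(T,K)=T^{-1/\kappa}+\min\Big\{(K/T)^{1/\kappa},\ \big(K^{\nu-1}T\big)^{-1/(\kappa+1)}\Big\},\tag{4}$$
where the minimum is zero if $\nu=\infty$.

**Theorem 5.1** (Minimax regret). *Fix one of the three geometries. For all $T\ge1$ and $K\ge2$,*
$$\inf\sup\ \mathbb E\,S(T)\ \asymp\ \frac1T\,\inf\sup\ \mathbb E\,R(T)\ \asymp\ \varepsilon_\nu(T,K).$$
*The infimum is over algorithms, and the supremum is over instances satisfying Assumptions 4.1 and 4.2. SCE attains the upper bounds. The lower bounds already hold for concentric intervals, cubes and balls with a reward based on squared error.*

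**Theorem 5.2** (Arbitrary convex sets). *Without any restriction on shape or on $p$, SCE achieves*
$$\mathbb E\,S(T)=\frac{\mathbb E\,R(T)}T\ \lesssim\ T^{-1/\kappa}+\min\Big\{(K/T)^{1/\kappa},\ (KT)^{-1/(\kappa+2)}\Big\}.$$
*In particular, it achieves the two-armed rate whenever $K\ge T^{2/\kappa}$.*

The upper bounds are proved in Appendix B and the lower bounds in Appendix C. The first entry of the minimum in (4) increases with $K$ and the second decreases, which gives the following.

**Corollary 5.3** (The worst number of levels). *For boxes and rounded sets, the rate is largest at $K\asymp T^{1/(\nu\kappa+1)}$, where the simple regret is of order $T^{-1/(\kappa+1/\nu)}$. It returns to order $T^{-1/\kappa}$ once $K^{\nu-1}\ge T^{1/\kappa}$.*

More levels help because Assumption 4.2 constrains the human at each of them. A finer grid gives the learner more arms, but it leaves the human less freedom.

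*Remark 5.4* (Logarithmic dependence on $K$). At the worst $K$, the regret exceeds the two-armed rate by a power of $T$. The instances responsible are also Lipschitz in $\alpha$ (Appendix C.4), so they satisfy both structural assumptions of Wu & Li. Hence the counterfactual bounds in their Corollaries 5.3 and 5.4 cannot follow from those two assumptions alone, for any algorithm. Their Appendix F.1 invokes an additional ordering condition on group means, which we do not impose.

*Remark 5.5* (Random grids and imperfect humans). Our upper-bound constants are polynomial in $\Lambda$. A grid with gaps $O(\log K/K)$, as is typical of order statistics, therefore costs only powers of $\log K$.

Suppose also that (2) fails on a fraction at most $\zeta$ of the tasks in each group, with $\zeta$ known. Only (F3) uses (2), so the bias in Lemma B.2 grows by at most $2\zeta\sum_\ell B2^{-3\ell/4}\le5B\zeta$. Choosing $\epsilon\asymp\varepsilon_\nu+\zeta$ and requiring $\omega(m)+5B\zeta\le\epsilon$ then adds only $O(\zeta)$ to the regret per round.

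## 6. Conclusion

For distance-based rewards, monotonicity under coverage forces the human to follow the boundary of the prediction set. The remaining difficulty of learning is her sideways drift, which depends on the shape of that boundary. The assumption is strong. For example, a human who reports her conditional mean given the displayed set will generally violate it. It also has a testable consequence: by Lemma 4.3, projected responses to the widest set must nearly match, in distribution, the responses to every narrower set.

We do not know whether Theorem 5.2 is tight for intermediate $K$, or whether balls are the hardest convex sets.

## References

Audibert, J.-Y. and Bubeck, S. Minimax policies for adversarial and stochastic bandits. *COLT*, 2009.

Bauschke, H. H. and Combettes, P. L. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*. Springer, 2011.

Cesa-Bianchi, N., Gaillard, P., Gentile, C., and Gerchinovitz, S. Algorithmic chaining and the role of partial feedback in online nonparametric learning. *COLT*, 2017.

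Eldowa, K., Rahier, T., Cablant, A., Mertikopoulos, P., and Gaillard, P. Leveraging similarities in multi-armed bandits. arXiv:2606.23414, 2026.

Giles, M. B. Multilevel Monte Carlo path simulation. *Operations Research*, 56(3), 2008.

Han, Y., Zhou, Z., and Weissman, T. Optimal no-regret learning in repeated first-price auctions. arXiv:2003.09795, 2020.

Kleinberg, R. Nearly tight bounds for the continuum-armed bandit problem. *NIPS*, 2004.

Longinetti, M., Manselli, P., and Venturi, A. On steepest descent curves for quasi convex families in $\mathbb R^n$. arXiv:1303.3721, 2013.

Massart, P. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability*, 18(3), 1990.

Moreau, J. J. Evolution problem associated with a moving convex set in a Hilbert space. *Journal of Differential Equations*, 26, 1977.

Rigollet, P. and Zeevi, A. Nonparametric bandits with covariates. *COLT*, 2010.

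Straitouri, E. and Gomez Rodriguez, M. Designing decision support systems using counterfactual prediction sets. *ICML*, 2024.

Straitouri, E., Wang, L., Okati, N., and Gomez Rodriguez, M. Improving expert predictions with conformal prediction. *ICML*, 2023.

Wu, Y. and Li, B. Adaptively grouped contextual bandits for heterogeneous human-AI decision making with conformal prediction sets. *ICML*, 2026.

Zhao, H. and Chen, W. Stochastic one-sided full-information bandit. arXiv:1906.08656, 2019.

## A. Geometry of Monotone Paths

### A.1. Proof of Lemma 4.3

Let $\tilde z_k=P_k\cdots P_jz_j$, so that $\tilde z_j=z_j$. For $k>j$, abbreviate $z=z_{k-1}$, $w=\tilde z_{k-1}$ and $w'=P_kw$. Applying (2) with $y=w'$ gives
$$\|z_k-w'\|^2\le\|z-w'\|^2=\|z-w\|^2+2\langle z-w',w-w'\rangle-\|w-w'\|^2.$$
The projection inequality gives $\langle P_kz-w',w-w'\rangle\le0$. Therefore
$$\langle z-w',w-w'\rangle\le\langle z-P_kz,w-w'\rangle\le\delta\|w-w'\|.$$
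Since $2\delta t-t^2\le\delta^2$, we obtain
$$\|z_k-\tilde z_k\|^2\le\|z_{k-1}-\tilde z_{k-1}\|^2+\delta^2.$$
Induction completes the proof. ∎

### A.2. Proof of Proposition 4.5

**Arbitrary convex sets.** Take $F_\ell(j,k;z)=P_k\cdots P_jz$ for every $\ell$. Then (F1) holds, and (F2) holds with $B=\Lambda$. Lemma 4.3 gives (F3) with $\omega_\ell=\delta\,2^{(H-\ell)/2}$ for $\ell<H$. Summing gives $\omega(m)\lesssim\sqrt m/K$.

**Intervals and boxes.** Write $C_k=\prod_i[a_{k,i},b_{k,i}]$, with midpoints $c_{k,i}$. Let $Q_k^\sigma$ be the projection onto
$$\prod_i\big[\min\{a_{k,i}+\sigma,\,c_{k,i}\},\ \max\{b_{k,i}-\sigma,\,c_{k,i}\}\big].$$
Set $F_\ell(j,k;z)=Q_k^{\sigma_\ell}z$, where $\sigma_\ell=\Lambda2^{-3\ell/4}$ for $\ell<H$ and $\sigma_H=0$. Then (F1) holds.

The endpoints above move by at most $\delta$ when $k$ increases by one, and by at most $|\sigma-\sigma'|$ when $\sigma$ changes to $\sigma'$. A clipped coordinate moves by no more than the largest endpoint movement. So (F2) holds with $B=2\Lambda\sqrt p$.

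For (F3), fix $k$ and $\ell<H$. Put $\sigma=\sigma_\ell\ge\delta$ and $Q=Q_k^\sigma$. Consider one step $z=z_{n-1}$, $z'=z_n$ of the path, with $n\le k$. Use parentheses to denote coordinates. Suppose that $Qz$ and $Qz'$ differ in coordinate $i$, and by symmetry that $z'(i)<z(i)$. The $i$-th shrunken interval is then not a single point, so
$$z'(i)<b_{k,i}-\sigma\le b-\sigma,\qquad\text{where }b:=b_{n,i}.$$
Let $\bar z=P_nz$, and let $y\in C_n$ be $\bar z$ with its $i$-th coordinate replaced by $b$. By (2),
$$(b-z'(i))^2\le(b-z(i))^2+\sum_{i'\ne i}(z(i')-\bar z(i'))^2.$$
If $z(i)>b$, the right side equals $\|z-\bar z\|^2\le\delta^2$, while the left side exceeds $\sigma^2\ge\delta^2$. This is impossible, so $z(i)\le b$. Rearranging gives
$$\sigma\,(z(i)-z'(i))\le\sum_{i'\ne i}(z(i')-\bar z(i'))^2\le\delta^2.$$

If $p=1$, the sum is empty and we have a contradiction. Thus $Qz=Qz'$ at every step, and $\omega_\ell=0$.

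If $p\ge2$, we get $\|Qz-Qz'\|\le\sqrt p\,\delta^2/\sigma$. There are fewer than $2^{H-\ell}$ steps from $j$ to $k$, so (F3) holds with $\omega_\ell=\sqrt p\,\Lambda\,mK^{-2}\,2^{-\ell/4}$. Summing over $\ell$ gives the claim.

**Rounded sets.** If $\delta>\rho/2$, then $K\lesssim1$ and the predictors for arbitrary convex sets suffice. So assume $\rho':=\rho-\delta\ge\rho/2$.

Support functions add under Minkowski sums. Hence the sets $D_k$, and also the sets $D_k+\rho'\mathbb B$, are nested with Hausdorff gaps at most $\delta$. Let $\Pi_k$ and $Q_k$ be the projections onto $D_k$ and $D_k+\rho'\mathbb B$. Set $F_H(k,k;z)=z$, and $F_\ell(j,k;z)=Q_k\cdots Q_jz$ for $\ell<H$. For $z\in C_k$ we have $\|z-Q_kz\|\le\delta\le\Lambda2^{-H}$. So (F1) and (F2) hold with $B=\Lambda$.

For (F3), fix a step and write $z=z_{k-1}$ and $t=\operatorname{dist}(z,D_k)$. When $t\ge\rho'$, put $\mathbf n=(z-\Pi_kz)/t$. Then $Q_k(z-s\mathbf n)=Q_kz$ for $0\le s\le t-\rho'$. Since $Q_k$ is nonexpansive, every unit vector $e$ satisfies
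$$\|Q_k(z-se)-Q_kz\|\le s\|e-\mathbf n\|\qquad(0\le s\le t-\rho').\tag{5}$$
We apply (5) to two moves.

*The human's move.* Suppose $z_k=z-se$ with $s>0$ and $\|e\|=1$. Then $z\notin C_k$, since otherwise (2) with $y=z$ would force $s=0$. So $\rho<t\le\rho+\delta$. Expanding (2) at $y=\Pi_kz+\rho e\in C_k$ gives
$$0<s\le2\big(t\langle e,\mathbf n\rangle-\rho\big).$$
It follows that $\|e-\mathbf n\|^2\le2(1-\rho/t)\le2\delta/\rho$, and that $s\le2(t-\rho)\le\min\{2\delta,\,t-\rho'\}$. By (5),
$$\|Q_kz_k-Q_kz\|\le3\delta^{3/2}/\sqrt\rho.$$

*The predictor's move.* Suppose $Q_{k-1}z\ne z$, and let $t'=\operatorname{dist}(z,D_{k-1})\in(\rho',\rho]$. Then $Q_{k-1}z=z-se$ with $e=(z-\Pi_{k-1}z)/t'$ and $s=t'-\rho'\le\min\{\delta,\,t-\rho'\}$. Because $\Pi_kz\in D_{k-1}$,
$$t\langle e,\mathbf n\rangle=\langle e,z-\Pi_kz\rangle\ge t'\ge t-\delta.$$
So $\|e-\mathbf n\|^2\le2\delta/t\le4\delta/\rho$. By (5),
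$$\|Q_kQ_{k-1}z-Q_kz\|\le2\delta^{3/2}/\sqrt\rho.$$

Each bound is trivial when the corresponding move is zero. Together they give
$$\|Q_kz_k-Q_kQ_{k-1}z_{k-1}\|\le5\delta^{3/2}/\sqrt\rho.$$
By nonexpansiveness and induction,
$$\|Q_k\cdots Q_jz_j-Q_kz_k\|\le5(k-j)\delta^{3/2}/\sqrt\rho.$$
Thus $\omega_\ell\lesssim2^{H-\ell}K^{-3/2}$, and summing over $\ell$ gives the claim. ∎

## B. Proof of the Upper Bounds

Fix a group $g$. The tasks that visit it are i.i.d. Write $\mu_g(k)=\mathbb E[r_k\mid x\in g]$ and $\|Z\|_8=(\mathbb E|Z|^8)^{1/8}$.

### B.1. Preliminary Lemmas

**Lemma B.1.** *Let $W$ be a random function on $\{1,\dots,N\}$ with $|W(1)|+\sum_{k<N}|W(k+1)-W(k)|\le v$. Let $\bar W$ be the average of $n$ independent copies. Then $\big\|\max_k|\bar W(k)-\mathbb EW(k)|\big\|_8\lesssim v/\sqrt n$.*

*Proof.* Write $W(k)=\sum_i c_i\mathbf 1\{k\ge i\}$ with $\sum_i|c_i|\le v$. Given $W$, let $W'$ be the function $\operatorname{sign}(c_i)\mathbf 1\{k\ge i\}$ with probability $|c_i|/v$, and zero with the remaining probability. Then $W=v\,\mathbb E[W'\mid W]$. By conditional Jensen, it suffices to prove the bound for $vW'$.

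An average of independent copies of $W'$ is a difference of two empirical distribution functions. Each satisfies the Dvoretzky–Kiefer–Wolfowitz inequality $\mathbb P(\sup|\hat F_n-F|>t)\le2e^{-2nt^2}$ (Massart, 1990). Integrating this tail proves the claim. ∎

**Lemma B.2.** *The output of Module 2 satisfies $\max_{k\in A}|\hat\mu(k)-\mu_g(k)|\le\omega(m)+Z$, where $Z\ge0$ and $\|Z\|_8\lesssim B/\sqrt n$.*

*Proof.* Fix $k\in A$, and let $j_\ell$ be the smallest active level in its piece at depth $\ell$. On every task, (F1) gives $\sum_\ell W_\ell(k,k)=r_k$. By (F3),
$$|W_\ell(j_\ell,k)-W_\ell(k,k)|\le\omega_\ell+\omega_{\ell-1},$$
where $\omega_{-1}=0$. So $\sum_\ell\mathbb EW_\ell(j_\ell,k)$ is within $\omega(m)$ of $\mu_g(k)$.

It remains to bound the sampling error. By (F2), the bracket in (3) has absolute value at most $B2^{-3\ell/4}$; for $\ell=0$ this uses $\phi\le1\le B$. On one piece the bracket has at most $K2^{-\ell}$ increments, each of size at most $2B/K$. The indicator changes at most once, from one to zero. So Lemma B.1 applies with $v=4B2^{-3\ell/4}$. The uniform error on one piece therefore has $L^8$ norm
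$$\lesssim B2^{-3\ell/4}\,\big(n2^{-9\ell/8}\big)^{-1/2}.$$
This also holds for an empty average, because then $n2^{-9\ell/8}<1$.

Taking the maximum over at most $2^\ell$ pieces multiplies the bound by at most $2^{\ell/8}$. The result is $\lesssim B2^{-\ell/16}/\sqrt n$, which is summable over $\ell$. ∎

### B.2. Regret within a Group

**Lemma B.3.** *For every $n$, the expected regret against $\mu_g^*=\max_k\mu_g(k)$ over the first $n$ visits to $g$ is $\lesssim n\epsilon+M/\epsilon$.*

*Proof.* Give each block its own infinite i.i.d. sequence of tasks. This does not change the law of the run, and it defines every phase of every block, whether or not that phase is reached. Let
$$\xi_{I,s}=\Big(\max_k|\hat\mu(k)-\mu_g(k)|-2\Delta_s\Big)_+,$$
where the maximum is over the levels active at the start of phase $s$ of block $I$.

Since $\omega(m)\le\epsilon\le\Delta_s$, Lemma B.2 gives $\xi_{I,s}\le(Z-\Delta_s)_+\le Z^8/\Delta_s^7$. Conditioning on earlier phases, we obtain
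$$\mathbb E\,\xi_{I,s}\lesssim n_s^{-4}\Delta_s^{-7}\le\begin{cases}\epsilon\,2^{-(s_0-s)},&s\le s_0,\\ \epsilon\,2^{-8(s-s_0)},&s>s_0.\end{cases}\tag{6}$$
Let $I^*$ be a block containing an optimal level, and put $\Xi=\sum_s\xi_{I^*,s}$. By (6), $\mathbb E\,\Xi\lesssim\epsilon$.

*The index of $I^*$ stays high.* Suppose phase $s$ removes a best active level of $I^*$. The empirical maximizer survives, and its estimate is larger by more than $4\Delta_s$. So the best active mean falls by at most $2\xi_{I^*,s}$. Moreover, the index after any phase $s$ is at least the best active mean before that phase, minus $\xi_{I^*,s}$. Hence $U_{I^*}\ge\mu_g^*-2\Xi$ at all times.

*Played levels are good.* Suppose block $I$ is chosen for phase $s+1$, with $s\ge1$. Then $U_I\ge U_{I^*}$. Every surviving level has $\hat\mu(k)\ge U_I-6\Delta_s$, so
$$\mu_g(k)\ge U_I-8\Delta_s-\xi_{I,s}\ge\mu_g^*-2\Xi-8\Delta_s-\xi_{I,s}.$$

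*Summation.* Charge $2\Xi+8\epsilon$ to each round, and charge the rest to the phase containing that round. The regret is at most
$$n(2\Xi+8\epsilon)+13\sum_I\Big[n_1+\sum_{s\ge1}n_{s+1}\big(8(\Delta_s-\epsilon)+\xi_{I,s}\big)\Big].$$
By (6), and because $\Delta_s=\epsilon$ for $s\ge s_0$, each bracket has expectation
$$\lesssim2^{s_0/2}+\sum_{s\le s_0}2^s\,2^{(s_0-s)/2}+\sum_{s>s_0}4^s\epsilon\,2^{-8(s-s_0)}\ \lesssim\ 2^{s_0}=1/\epsilon.\qquad∎$$

### B.3. Completing the Upper Bounds in Theorems 5.1 and 5.2

By Assumption 4.1, $|\mu(k,x)-\mu_g(k)|\lesssim\epsilon$ for $x\in g$. There are $\lesssim\epsilon^{-d/\beta}$ groups. Condition on the sequence of visited groups and sum Lemma B.3 over groups:
$$\mathbb E\,R(T)\lesssim T\epsilon+M\epsilon^{-1-d/\beta}=T\epsilon\Big(1+\frac M{T\epsilon^\kappa}\Big).\tag{7}$$

By the maximality of $m$, either $2m>K$ or $\omega(2m)>\epsilon$. Proposition 4.5 therefore gives
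$$M\lesssim\begin{cases}1&\text{for intervals},\\ \min\{K,\ 1+K^{1-\nu}/\epsilon\}&\text{for boxes and rounded sets},\\ \min\{K,\ 1+1/(K\epsilon^2)\}&\text{for arbitrary convex sets}.\end{cases}$$
The claimed rate is at most 2, so we can choose $\epsilon=2^{-s_0}$ within a factor of four of it. The first term of the rate gives $T\epsilon^\kappa\gtrsim1$. For boxes and rounded sets, the second term gives $T\epsilon^\kappa\gtrsim\min\{K,K^{1-\nu}/\epsilon\}$. For arbitrary convex sets, it gives $T\epsilon^\kappa\gtrsim\min\{K,1/(K\epsilon^2)\}$.

In every case $M\lesssim T\epsilon^\kappa$, so (7) yields $\mathbb E\,R(T)\lesssim T\epsilon$. The simple regret bound follows from (1). ∎

## C. Proof of the Lower Bounds

By (1), it suffices to bound the simple regret of possibly randomized policies.

### C.1. A Family of Monotone Humans

Let $\tau=1/(2(K-1))\in[1/(2K),1/K]$ and $q_k=1-(k-1)\tau\in[1/2,1]$. Let $C_k$ be $q_k$ times the interval $[-1,1]$, the unit ball, or the cube $[-1,1]^p$. These sets meet the conditions of Section 3.1.

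Take $\phi(t)=(1-t^2/\lambda)_+$. For intervals and balls put $\lambda=\lambda'=4$. For cubes put $\lambda=4p$ and $\lambda'=\lambda-1/12$.

The outcome is $y=v$ for intervals and $y=(0,v,0,\dots,0)$ otherwise. Here $v\in[1/2,1]$ has distribution function
$$V(q)=\sqrt{\frac{\lambda'-2}{\lambda'-2q^2}},\qquad\tfrac12\le q\le1.$$
In particular, $v$ has an atom of mass $\gamma=V(1/2)\ge1/2$ at $1/2$.

The private state $u$ is uniform on $[-1/2,1/2]$ and independent of $v$. Given numbers $\psi_k\in[0,1/2]$, put
$$w_k=u+\psi_k\big(\tfrac14-u^2\big).$$
The map $u\mapsto w_k$ is an increasing bijection of $[-1/2,1/2]$. The human decides
$$z_k=\begin{cases}q_k\operatorname{sign}(u)&\text{for intervals},\\ (q_k,\ w_k,\ 0,\dots,0)&\text{for cubes},\\ q_k\big(\sqrt{1-w_k^2},\ w_k,\ 0,\dots,0\big)&\text{for balls}.\end{cases}$$

**Lemma C.1.** *The path is monotone for intervals. For cubes and balls, it is monotone if $|\psi_k-\psi_{k-1}|\le\tau^\nu$ for all $k\ge2$.*

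*Proof.* For intervals, each step is a projection. In the other two cases, $|w_k-w_{k-1}|\le\tau^\nu/4$. Fix any $y\in C_k$.

For cubes, the move in the first coordinate lowers the squared distance to $y$ by at least $\tau^2$. The move in the second raises it by at most $3|w_k-w_{k-1}|\le\tau^2$.

For balls, the angle between $z_{k-1}$ and $z_k$ is at most $(2/\sqrt3)|w_k-w_{k-1}|\le\tau^{3/2}$. Hence $\|z_k-z_{k-1}\|^2\le\tau^2+\tau^3\le\tau^2(1+\tau/2)^2$. Therefore
$$\|z_{k-1}-y\|^2-\|z_k-y\|^2\ \ge\ q_{k-1}^2-q_k^2-2q_k\tau(1+\tau/2)=(1-q_k)\tau^2\ge0.\qquad∎$$

**Mean rewards.** We have $\mathbb Ew_k=\psi_k/6$ and $\mathbb Ew_k^2=1/12+\psi_k^2/30$. So
$$\mathbb E\big[\|z_k-y\|^2\mid v\big]=q_k^2+v^2+\begin{cases}0&\text{for intervals},\\ 1/12+\psi_k^2/30-v\psi_k/3&\text{for cubes},\\ -q_kv\psi_k/3&\text{for balls}.\end{cases}$$
Call the instance with $\psi\equiv0$ the *null*. Its mean reward at radius $q$ is $\lambda^{-1}\mathbb E[(\lambda'-q^2-v^2)\mathbf 1\{v\le q\}]$. The derivative of this expression in $q$ is
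$$\lambda^{-1}\big[(\lambda'-2q^2)V'(q)-2qV(q)\big]=0.$$
So under the null, all levels have the same mean $\mu_0$.

For cubes and balls, the mean at level $k$ is $\mu_0+\Gamma_k(\psi_k)$, where $\Gamma_k(0)=0$. Since $q_k$, $v$ and $\gamma$ are all at least $1/2$, the formula for the squared distance gives
$$c_0\le\Gamma_k'\le1\quad\text{on }[0,1/2],\qquad c_0:=1/(24\lambda).$$

**Information.** At level $k$ the observation is a function of $(w_k,v)$. The variable $w_k$ has density $1/(1-2\psi_ku)$ at the image of $u$. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence gives
$$\mathrm{KL}(\text{null}\,\|\,\psi)\le\int_{-1/2}^{1/2}(1-2\psi_ku)^2\,du-1=\psi_k^2/3.\tag{8}$$

### C.2. Two Families of Alternatives

Fix $0<\eta\le\min\{1/2,L/8\}$. We construct alternatives indexed by $i\in\{1,\dots,M\}$ and by an amplitude $a\in[0,\eta]$, with three properties.

- **(a)** There are disjoint sets of levels $J_1,\dots,J_M$ such that, under alternative $i$, every level outside $J_i$ is suboptimal by at least $c_0a$.
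- **(b)** At every level, the divergences from the null to the $M$ alternatives sum to at most $4a^2$.
- **(c)** Each mean reward is 1-Lipschitz in $a$, and $a=0$ gives the null.

**The drift family** (cubes and balls). Let $b=\lceil\eta\tau^{-\nu}\rceil$ and $M=\lfloor K/(2b-1)\rfloor$. Choose $M$ disjoint windows $J_i$ of $2b-1$ consecutive levels, with centers $k_i$. Alternative $i$ uses
$$\psi_k=a\,\big(1-|k-k_i|/b\big)_+.$$
It is monotone by Lemma C.1. Properties (a) and (c) follow from the bounds on $\Gamma_k'$. Property (b) follows from (8), because each level lies in at most one window.

**The tilt family** (all geometries). Let $M=2$ and $\psi\equiv0$. Reweight the law of $v$ by the density $1\pm a(\mathbf 1\{v=1/2\}-\gamma)$. The means become $\mu_0\pm af(k)$, where
$$f(k)=\gamma\Big(\frac{\lambda'-q_k^2-1/4}{\lambda}-\mu_0\Big).$$
We have $|f|\le1$, which gives (c). The function $f$ is increasing, with $f(K)-f(1)\ge3/(8\lambda)$. Splitting the levels according to whether $f(k)$ exceeds $(f(1)+f(K))/2$ gives (a). Each $\chi^2$ divergence is at most $2a^2$, which gives (b).

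### C.3. Adding Contexts

Let $x$ be uniform on $[0,1]^d$. Divide the context space into $G=N^d$ equal cubes, where $N=\lfloor(L/(8\eta))^{1/\beta}\rfloor\ge1$. Put
$$\chi(x)=\min\{1,\ 4N\operatorname{dist}(x,\text{boundary of its cube})\},$$
with $\chi=1$ if $d=0$. Give each cube an independent uniform index $i$. At a context $x$ in that cube, use alternative $i$ with amplitude $\eta\chi(x)$. By (c),
$$|\mu(k,x)-\mu(k,x')|\le2\eta\min\{1,4N\|x-x'\|\}\le8\eta N^\beta\|x-x'\|^\beta\le L\|x-x'\|^\beta.$$
So Assumption 4.1 holds.

Fix one cube and the indices of all the others. Let $\mathbb P_i$ be the law of the run when this cube has index $i$, and let $\mathbb P_0$ be the law when it carries the null. The chain rule and (b) give
$$\sum_i\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le4\eta^2T/G.$$
Draw $x^\circ$ independently and uniformly from the part of the cube where $\chi=1$, which has relative volume $2^{-d}$. The events $\{\hat\pi(x^\circ)\in J_i\}$ are disjoint. By the inequalities of Pinsker and Jensen,
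$$\frac1M\sum_i\mathbb P_i\big(\hat\pi(x^\circ)\in J_i\big)\le\frac1M+\sqrt{\frac{2\eta^2T}{GM}}.$$
The right side is at most $3/4$ if $M\ge2$ and $32\eta^2T\le GM$. In that case, applying (a) and summing over cubes shows that some instance has $\mathbb E\,S(T)\ge2^{-d-2}c_0\eta$. Since $G\gtrsim\eta^{-d/\beta}$, there is a constant $c_1>0$ such that
$$M\ge2\ \text{ and }\ T\eta^\kappa\le c_1M\quad\Longrightarrow\quad\inf\sup\mathbb E\,S(T)\gtrsim\eta.\tag{9}$$

### C.4. Completing the Lower Bound in Theorem 5.1

Let $c\in(0,1)$ be a sufficiently small constant. The tilt family with $\eta=cT^{-1/\kappa}$ satisfies the conditions of (9). This gives the first term of (4) and settles intervals.

For cubes and balls, let $\eta$ be $c$ times the minimum in (4). Then
$$T\eta^\kappa\le c^2\min\{K,\ K^{1-\nu}/\eta\}.$$
There are three cases.

1. **$b=1$.** The drift family has $M=K$, so (9) applies.
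2. **$b\ge2$ and $K^{1-\nu}\ge24\eta$.** Here $2b-1\le3\eta\tau^{-\nu}\le12\eta K^\nu$. The drift family therefore has $M\ge\max\{2,\ K^{1-\nu}/(24\eta)\}$, so (9) applies.
3. **$b\ge2$ and $K^{1-\nu}<24\eta$.** Then $T\eta^\kappa\le24c^2$, so (9) applies to the tilt family with this same $\eta$.

In every case the minimax simple regret is $\gtrsim\eta$. This gives the second term of (4). ∎

Finally, we verify the continuity claim in Remark 5.4. In the drift family, $C_k$ has miscoverage exactly $\alpha_k=1-V(q_k)$, and $\alpha_{k+1}-\alpha_k\asymp1/K$. The formulas in Appendix C.1 give $|\Gamma_{k+1}(\psi)-\Gamma_k(\psi)|\lesssim\tau$. Hence
$$|\mu(k+1,x)-\mu(k,x)|\lesssim\tau^\nu+\tau\lesssim\alpha_{k+1}-\alpha_k.$$
So $\mu$ is Lipschitz in $\alpha$, and jointly Hölder in $(\alpha,x)$, with constants independent of $K$ and $T$.
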